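# Gating Without Weights: Sharp Exponential Rates for Equal-Weight Gaussian Mixtures with Free Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

For scalar outputs, the Generalized Gaussian Mixture Process fits local mixtures whose weights are frozen at $1/K$ and whose means and variances are free. We ask how much accuracy this gives up when the true weights are unequal and change with the input. Rounding the weights gives an error of order $1/K$. We show that the best error is exponentially small, and we determine the order of the exponent. Every finite conditional Gaussian mixture with continuous parameters and positive weights lies within $e^{-cK}$ of an equal-weight mixture whose $K$ components depend continuously on the input. This rate is optimal when weight moves between components of different variances. When it moves between components of a common variance, the optimal rate is instead $e^{-\Theta(K\log\log K)}$. Both rates hold in total variation and in forward KL divergence. The construction combines equal-weight quadrature for heat polynomials with observability of the heat equation. The lower bounds follow from a bound on how completely Gaussians of different variances can cancel.

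## 1 Introduction

A conditional mixture can respond to its input by moving its components or by reweighting them. Mixtures of experts do the latter through a *gate*, a weight vector that depends on the input (Jacobs et al., 1991). The Generalized Gaussian Mixture Process (GGMP; Anonymous, 2026) has no gate by default. Its univariate local fits also hold every weight at $1/K$ and update only means and variances.

The GGMP paper supports this choice with a universality theorem that gives no rate. It notes that the local fit is misspecified when the true weights are unequal. Yet it finds that optimizing the weights afterwards improves its univariate objectives by under $0.6\%$. This raises a quantitative question: *how well can the means and variances of $K$ equally weighted components imitate a gate?*

The obvious strategy places about $Kw_i(x)$ copies at the $i$-th true component. It misplaces a fraction of one copy, and a copy that changes component must cross a region where it does not belong. Both effects are of order $1/K$. We show that the other components can hide both, to exponential accuracy, by trading variance for spread in their means. We make three contributions.

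- **Exponential upper bounds.** We construct continuous components with error $e^{-cK}$, and with error $e^{-cK\log\log K}$ when the true variances coincide (Theorem 3.2). The true components may cross or collide.
- **Matching lower bounds.** Both exponents have the optimal order, even if each input is fitted separately (Theorem 3.3). Moving weight between variances is therefore strictly harder than moving it between means.
- **The role of free variances.** If the fitted components share one variance, as in the GGMP universality theorem, the second rate degrades to $e^{-C\log K\log\log K}$ at best (Proposition 3.5).

## 2 Related Work

Approximation by Gaussian mixtures with free weights is well understood for location families. Ma et al. (2024) find the optimal number of components for compactly supported and subgaussian mixing laws, building on the moment comparison of Wu & Yang (2020), which we also use. Norets (2010) treats conditional densities with gates. With free weights our targets are represented exactly, so these results do not measure the cost of fixing the weights.

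With equal weights, the general bounds known to us are polynomial. Sampling the mixing law gives $O(K^{-1/2})$ in total variation (Goldfeld et al., 2020). Huix et al. (2024) obtain $O(\log K/K)$ in reverse KL with a fixed variance. For finite mixtures, rounding gives $O(1/K)$ in total variation.

Equal-weight quadrature provides our starting point. Kane (2015) derives such rules from Bernstein-type inequalities by a fixed-point argument. Gilboa & Peled (2017) use his method to find their minimal size, up to constants, for doubling densities. Our mixing laws are atomic, so these size bounds do not apply. We first spread each atom over a modified heat ball (Fulks, 1966), and then use Kane's method. The inequality we need is related to the tangential Bernstein inequalities of Dai & Prymak (2022). A harmonic analogue of the problem is the Faraday cage made of equal charges (Korevaar & Meyers, 1993). The cost of fast control for the heat equation is due to Seidman (1984), and we use the version of Miller (2004).

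In estimation, the trade between means and variances is an obstacle that slows parameter recovery (Ho & Nguyen, 2016). Counting sign changes is a standard way to limit it (Karlin, 1968; Kalai et al., 2010; Zhang & Zhang, 2026). The estimation results concern a fixed number of components. We need the sharp dependence on $K$, and we count sign changes along the variance axis instead of the output axis.

## 3 Approach

### 3.1 Gated targets and equal-weight approximants

**Assumption 3.1.** $\mathcal X$ is a compact connected metric space, $y$ is scalar, and
$$p^*(\cdot\mid x)=\sum_{i=1}^r w_i(x)\,\mathcal N\big(a_i(x),\sigma_i^2(x)\big),$$
where $w_i,a_i,\sigma_i$ are continuous and $w_i,\sigma_i>0$.

We study
$$\mathcal E_K:=\inf_{\mu_k,v_k}\ \sup_{x\in\mathcal X} D_{\rm TV}\Big(p^*(\cdot\mid x),\ \frac1K\sum_{k=1}^K\mathcal N\big(\mu_k(x),v_k(x)\big)\Big),$$
with the infimum over continuous functions $\mu_k$ and $v_k>0$. Throughout, $L:=\log K$ and $K$ is sufficiently large. Constants $c,C>0$ may depend on $p^*$, but not on $K$ or $x$.

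### 3.2 Sharp approximation rates

**Theorem 3.2 (Upper bounds).** *Under Assumption 3.1, $\mathcal E_K\le e^{-cK}$. If $\sigma_1(x)=\dots=\sigma_r(x)$ for every $x$, then $\mathcal E_K\le e^{-cK\log\log K}$. The approximants $q$ can be chosen with $q\ge p^*/3$.*

A lower bound must exclude weights that are multiples of $1/K$. Call $W:\mathcal X\to[0,1]$ *off the grid* if $\operatorname{dist}(KW(x),\mathbb Z)>K^{-2}$ for some $x$. A nonconstant continuous $W$ is off the grid for all large $K$. So is almost every constant $W$, by the Borel–Cantelli lemma.

**Theorem 3.3 (Lower bounds).** *Let Assumption 3.1 hold.*

*(i) Suppose an interval of positive length contains none of the values $\sigma_i^2(x)$. Let $W(x)$ be the total weight of the components whose variance lies above it. If $W$ is off the grid, then $\mathcal E_K\ge e^{-CK}$.*

*(ii) Suppose that at every $x$ the variances coincide and the means are distinct. If some $w_i$ is off the grid, then $\mathcal E_K\ge e^{-CK\log\log K}$.*

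*Both bounds hold without continuity of $\mu_k$ and $v_k$.*

**Corollary 3.4.** *If the relevant weight is nonconstant, then $\mathcal E_K=e^{-\Theta(K)}$ in case (i) and $\mathcal E_K=e^{-\Theta(K\log\log K)}$ in case (ii). The same holds with $D_{\rm KL}(p^*\|q)$, the GGMP objective, in place of $D_{\rm TV}$.*

The KL lower bound is Pinsker's inequality. For the upper bound, $q\ge p^*/3$ gives $D_{\rm KL}(p^*\|q)\le\int(p^*-q)^2/q\le4D_{\rm TV}(p^*,q)$.

Even a truth with a common variance needs unequal fitted variances to reach these rates.

**Proposition 3.5 (Shared variance).** *Under the hypotheses of Theorem 3.3(ii), every approximant with $v_1(x)=\dots=v_K(x)$ has error at least $e^{-C\log K\log\log K}$.*

### 3.3 The construction

Rescale so that all true variances are at most $1$, and identify $\mathcal N(\mu,1-\tau)$ with the point $(\mu,\tau)$. Two mixtures have the same first $n$ moments exactly when their mixing laws agree on the heat polynomials of degree at most $n$ (Appendix A). If all points lie in a strip $0\le\tau\le H$, this agreement gives an error of roughly $H^{n/2}$. We reach $n\asymp K$ in three stages.

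1. Around each true component we place a cluster of $O(n)$ points that has the same first $n$ moments as that component.
2. We allocate the remaining points by rounding, with at most $r-1$ in transit.
3. We cancel the resulting moment error by small displacements inside the clusters.

The clusters need not touch. Observability lets clusters of width $\sqrt H$ act across a gap of order one, with displacements amplified by $e^{C/H}$. We can afford a small power of $K$ for this, so a common true variance allows $H\asymp1/\log K$. This produces the factor $\log\log K$. Distinct true variances force $H\asymp1$.

### 3.4 A limit on cancellation between variances

Both lower bounds follow from one statement about signed sums of Gaussians.

**Proposition 3.6 (Cancellation bound).** *Consider at most $2K$ triples $(c_j,\mu_j,\tau_j)$ with $\sum_j|c_j|\le2$, $|\mu_j|\le R:=5\sqrt L$ and $-1\le\tau_j<1$. Put*
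$$\epsilon:=\Big\|\sum_jc_j\,\mathcal N(\mu_j,1-\tau_j)\Big\|_{L^1}.$$
*Let $I\subset[0,1]$ be an interval of length $h\ge L^{-2}$. If $\epsilon\le(h/2)^{CK}$, for a suitable absolute constant $C$, then some $\tau^\circ\in I$ satisfies*
$$\Big|\sum_{\tau_j\le\tau^\circ}c_j\Big|\le K^{-3}.$$

In words, carrying net mass across a variance range of length $h$ leaves an error of at least $(h/2)^{CK}$. Case (i) uses $h\asymp1$. In case (ii), a fractional weight forces some fitted variance at least $L^{-2}$ below the true one.

## 4 Discussion and conclusion

As a matter of representation, frozen weights cost little once the variances are free. An error of $T^{-1/2}$, the sampling scale for $T$ replicates, needs only $O(\log T)$ components, where rounding needs order $\sqrt T$.

The results are asymptotic and their constants are large, so they do not predict errors at $K=25$. They concern scalar outputs and best approximations, and do not show that EM finds them. Our components vary faster with $x$ as $K$ grows, and we give no guarantee for a subsequent GP smoother. Their variances depend on $x$, as in the GGMP local fits and its interpolated-variance predictor. We leave open the rates for input-independent variances and for unequal shared weights.

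## A Heat polynomials: background

Write $\varphi_v$ for the $\mathcal N(0,v)$ density. Call $f(\mu,\tau)$ *caloric* if $f_\tau+\frac12f_{\mu\mu}=0$. The heat polynomials $\psi_j$ are defined by
$$e^{\lambda\mu-\lambda^2\tau/2}=\sum_{j\ge0}\psi_j(\mu,\tau)\frac{\lambda^j}{j!}.$$
The space $\mathcal H_n:=\operatorname{span}(\psi_0,\dots,\psi_n)$ consists of caloric polynomials of total degree at most $n$. It is invariant under translations and under $(\mu,\tau)\mapsto(s\mu,s^2\tau)$. On an ellipse its elements restrict to $\mathcal T_n$, the trigonometric polynomials of degree at most $n$.

We use the maximum principle and the interior estimates, which bound a caloric function and its derivatives by its $L^1$ norm on a neighborhood (Evans, 2010, §2.3). We also use four known facts.

**(F1) Riesz's formula.** For $g\in\mathcal T_n$, $g'(0)=\frac n\pi\int_{-\pi}^{\pi}g(\theta)F_n(\theta)\sin n\theta\,d\theta$. Here the Fejér kernel satisfies $0\le F_n(\theta)\le k_n(\theta):=\min\{n,\pi^2/(n\theta^2)\}$.

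**(F2) Observability** (the dual form of Miller, 2004, Theorem 2.2). If $u_t=u_{ss}$ on $(0,\Lambda)$ with zero boundary values, and $T\le\min(\pi,\Lambda)^2$, then
$$\|u(\cdot,T)\|_{L^2(0,\Lambda)}\le Ce^{2\Lambda^2/T}\|u_s(0,\cdot)\|_{L^2(0,T)}.$$

**(F3) Pólya's inequality.** If $P$ is monic of degree $d\ge1$, then $\{u\in\mathbb R:|P(u)|\le\delta^d\}$ has measure at most $4\delta$.

**(F4) Frobenius factorization.** Let $G_1,\dots,G_m$ be linearly independent entire functions. Let $W_j$ be the Wronskian of the first $j$, with $W_0=1$, and put $A_j=W_j/W_{j-1}$. Then
$$\mathcal D_j:=\Big(\frac d{dz}-\frac{A_j'}{A_j}\Big)\cdots\Big(\frac d{dz}-\frac{A_1'}{A_1}\Big)$$
annihilates $G_1,\dots,G_j$.

## B Proofs and theoretical results

### B.1 From heat polynomials to total variation

**Lemma B.1.** *Suppose two mixing laws on $\{|\mu|\le A,\ 0\le\tau\le H\}$, with $H<1$, agree on $\mathcal H_n$. Then their mixtures $p,q$ satisfy*
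$$D_{\rm TV}(p,q)\le\sum_{j>n}2j^{1/4}H^{j/2}e^{A\sqrt{j/H}}.$$

*Proof.* If $Y\sim\mathcal N(\mu,1-\tau)$, the Hermite polynomials satisfy $\mathbb E\,\mathrm{He}_j(Y)=\psi_j(\mu,\tau)$. Expanding $(p-q)/\varphi_1$ in $L^2(\varphi_1)$ therefore gives $D_{\rm TV}\le\sum_{j>n}\sup|\psi_j|/\sqrt{j!}$. Cauchy's estimate on $|\lambda|=\sqrt{j/H}$ gives $|\psi_j|\le j!\,(eH/j)^{j/2}e^{A\sqrt{j/H}}$. Finally, $\sqrt{j!}\le2j^{1/4}(j/e)^{j/2}$. □

### B.2 A Bernstein inequality on a modified heat ball

Put $B(\tau)=\tau\log(1/\tau)+\tau\sqrt{1-\tau}$ and $b=\sqrt B$. Fix $\beta\in(0,1)$ and define
$$D=\{0<\tau<1,\ \mu^2<B(\tau)\},\qquad\Gamma=\partial D,\qquad O=\{\mu^2\le\tau(\beta-\tau)\}.$$
The disc $O$ lies in $D\cup\{0\}$. Since $B$ is concave, $D$ is convex.

The curve $\Gamma$ is $C^2$. At the top, $1-\tau\sim\mu^4$ is analytic in $\mu$. At the origin, $d^2\tau/d\mu^2=(2-4BB''/B'^2)/B'\to0$. We write $\operatorname{Var}_\Gamma f$ for the total variation of $f$ along $\Gamma$.

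**Lemma B.2.** *If $f\in\mathcal H_n$ is nonnegative on $\Gamma$, then*
$$\max_Of\le Cf(0),\qquad\operatorname{Var}_\Gamma f\le Cnf(0),$$
*where $C$ depends only on $\beta$.*

*Proof.* By the maximum principle, $f\ge0$ on $D$. Let $\mathcal L=\partial_\tau-\frac12\partial_\mu^2$. Suppose $V\ge0$ is even in $\mu$, vanishes at $\mu=\pm b$, and satisfies $\mathcal LV\le0$. Two integrations by parts give
$$\frac d{d\tau}\int_{-b}^bVf\,d\mu\le-\tfrac12|V_\mu(b,\tau)|\,\big(f(b,\tau)+f(-b,\tau)\big).\tag{1}$$

*Step 1 (a barrier at the origin).* Take $V=\varphi_\tau(\mu)-\varphi_\tau(b(\tau))$. The subtracted term equals $(2\pi)^{-1/2}e^{-\sqrt{1-\tau}/2}$, which increases in $\tau$, so $\mathcal LV\le0$. Also $\int Vf\,d\mu\to f(0)$ as $\tau\to0$. Hence $\int Vf\,d\mu\le f(0)$ for all $\tau$, and interior estimates give $f\le Cf(0)$ on each compact subset of $D$.

Now let $(\mu,\tau)\in O$ with $\tau$ small. On the box $[\mu-\sqrt\tau,\mu+\sqrt\tau]\times[\tau/2,2\tau]$ we have $V\ge c\tau^{-1/2}$. The average of $f$ over the box is therefore at most $Cf(0)$. The rescaled interior estimate proves the first claim.

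*Step 2 (the boundary integral).* We show that
$$\int_\Gamma f\,ds\le Cf(0).\tag{2}$$
Away from the top, $|V_\mu(b,\tau)|\ge cb/\tau\ge c(1+|b'|)$, because concavity gives $B'\le B/\tau$. So (1) bounds that part of the integral.

Near the top put $u=1-\tau$, so that $B\sim\sqrt u$ and $-uB'\sim B/2$. For $E=\exp\big((\mu^2-B)/(8u)\big)$,
$$\mathcal LE=\frac E{8u^2}\Big(\frac34\mu^2-B-uB'-u\Big)=\frac E{8u^2}\Big(\frac34\mu^2-\frac B2+o(B)\Big).$$
Let $u\le u_0$, a small constant. Where $\mu^2\ge3B/4$ we have $\mathcal LE\ge0$. Elsewhere $E\le e^{-B/(32u)}$, so $E\le\frac12$ and $\mathcal LE\ge-1$. Thus $\tilde V=e^{2u}(1-E)$ satisfies $\mathcal L\tilde V\le0$.

On the slice $u=u_0$ we have $\tilde V\le CV$. On the boundary, $|\tilde V_\mu|\ge b/(4u)\ge c(1+|b'|)$. Applying (1) to $\tilde V$ completes (2).

*Step 3 (parallel curves).* Let $T_d(\mu,\tau)=\big((1-d)\mu,\ \frac12+(1-d)^2(\tau-\frac12)\big)$. At $d=0$ its velocity points strictly inward along $\Gamma$. This is clear at the top and the origin. Elsewhere, the derivative of $B-\mu^2$ along it is $2\big(B+(\frac12-\tau)B'\big)\ge2B(\frac12)>0$.

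Hence $(z,d)\mapsto T_dz$, for $z\in\Gamma$ and $0\le d\le d_0$, parametrizes a collar of $\Gamma$ with Jacobian $\asymp1$ and $d\asymp\operatorname{dist}(T_dz,\Gamma)$. Since $f\circ T_d\in\mathcal H_n$ and $T_d0\in O$, Steps 1 and 2 give
$$\int_\Gamma f(T_dz)\,ds\le Cf(0),\qquad0\le d\le d_0.\tag{3}$$

*Step 4 (rolling circles).* Let $\gamma(s)$ parametrize $\Gamma$ by arc length, with tangent $\mathbf t$, inner normal $\mathbf n$ and curvature $\kappa$. Choose $\varrho>0$ so that every inner tangent disc of radius $2\varrho$ lies in $\overline D$. Put
$$z(s,\theta)=\gamma(s)+\varrho\sin\theta\,\mathbf t(s)+\varrho(1-\cos\theta)\,\mathbf n(s).$$
Applying (F1) on each of these circles gives
$$\operatorname{Var}_\Gamma f\le\frac n\pi\iint f(z(s,\theta))\,k_n(\theta)\,d\theta\,ds.$$
We have $\operatorname{dist}(z(s,\theta),\Gamma)\asymp\theta^2$ and $\int k_n\le C$. For a small constant $\theta_0$, the range $|\theta|\ge\theta_0$ therefore contributes at most $Cf(0)$ to the double integral, by Step 1.

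On $|\theta|<\theta_0$ the map $z(s,\theta)$ has Jacobian $\varrho(1-\kappa\varrho)|\sin\theta|\asymp|\theta|$. It is at most two-to-one. Indeed, the preimages of a point have $s$ in one short arc, and on that arc the squared distance from the point to the center $\gamma+\varrho\mathbf n$ is strictly convex in the center's arc length. Passing to collar coordinates and using (3), this range contributes at most
$$Cf(0)\int_0^{d_0}\frac{k_n(\sqrt u)}{\sqrt u}\,du\le Cf(0).\qquad\square$$

### B.3 Two equal-weight quadrature lemmas

The first lemma follows the fixed-point method of Kane (2015).

**Lemma B.3 (Completion).** *Let $N\ge C(m+n)$. Any list $z_1,\dots,z_m\in O$ can be extended by points $z_{m+1},\dots,z_N\in\Gamma$ so that $\sum_{k=1}^Nf(z_k)=Nf(0)$ for all $f\in\mathcal H_n$.*

*Proof.* Put $N'=N-m$ and $\ell(f)=\big(Nf(0)-\sum_{k\le m}f(z_k)\big)/N'$, so that $\ell(1)=1$. If $f\ge0$ on $\Gamma$, Lemma B.2 gives $\ell(f)\ge f(0)/2$, and then $\operatorname{Var}_\Gamma f\le N'\ell(f)$. Let $\mathcal V=\ker\ell$. Applying the last bound to $\max_\Gamma f-f$ yields
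$$\operatorname{Var}_\Gamma f\le N'\max_\Gamma f,\qquad f\in\mathcal V.$$
In particular, every nonzero $f\in\mathcal V$ has a positive maximum on $\Gamma$. So $0$ is interior to the convex hull $\mathcal C\subset\mathcal V^*$ of the evaluations at points of $\Gamma$.

The densities proportional to $e^f$ on $\Gamma$, $f\in\mathcal V$, form a minimal exponential family. Its mean map is a homeomorphism onto the interior of $\mathcal C$. For $y\in\frac12\mathcal C$, take the density with mean $y$ and its quantiles at levels $(k-\frac12)/N'$, measured along $\Gamma$ from the origin. Let $\Phi(y)$ be the average of the evaluations at these $N'$ points.

The map $\Phi$ is continuous. The two distribution functions differ by at most $1/(2N')$, so
$$\langle y-\Phi(y),f\rangle\le\frac{\operatorname{Var}_\Gamma f}{2N'}\le\frac12\max_\Gamma f.$$
Thus $y\mapsto y-\Phi(y)$ maps $\frac12\mathcal C$ into itself. At a Brouwer fixed point $\Phi(y)=0$, and the quantiles are the required points. □

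**Lemma B.4 (Adjustment on a circle).** *Fix $A>0$. Let $M\ge C_An$ and $\theta_k=2\pi k/M$. For $\|G\|_\infty\le A$ there is $u\in\mathbb R^M$, depending continuously on $G$, such that*
$$\sum_{k=1}^M\big(g(\theta_k+u_k)-g(\theta_k)\big)=\int_{-\pi}^\pi g'G\,d\theta,\qquad g\in\mathcal T_n.$$

*Proof.* Let $v\in\mathcal T_{2n}$ be the de la Vallée Poussin kernel. It is even and reproduces $\mathcal T_n$ under convolution, with $\|v\|_1\le3$ and $\|v'\|_1\le6n$. Define
$$R_u(\theta)=\sum_k\int_0^{u_k}\big(v(\theta-\theta_k-s)-v(\theta-\theta_k)\big)ds,\qquad\Psi(u)_k=\frac{2\pi}M(v*G-R_u)(\theta_k).$$
On the cube $\|u\|_\infty\le12\pi A/M$ we have $\sum_k|\partial R_u/\partial u_k|\le(12A+1)\|v'\|_1$. So $\Psi$ is a $\frac12$-contraction there when $C_A$ is large. Since $\|\Psi(0)\|_\infty\le6\pi A/M$, it has a fixed point in the cube, continuous in $G$.

The grid rule is exact on $\mathcal T_{3n}$, so the fixed point satisfies $\sum_ku_kg'(\theta_k)=\int g'G-\int g'R_u$. Finally, $\int g'R_u=\sum_k\big(g(\theta_k+u_k)-g(\theta_k)-u_kg'(\theta_k)\big)$. □

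### B.4 Upper bounds: proof of Theorem 3.2

*Step 1 (coordinates).* In general, rescale $y$ so that all $\sigma_i\le1$, and fix $H$ with $\max_{i,x}(1-\sigma_i^2(x))<H<1$. If the variances coincide, divide $y$ by $\sigma_1(x)$ instead and take $H=C_0/L$, with $C_0$ chosen in Step 4.

Now divide $\mu$ by $\sqrt H$ and $\tau$ by $H$. The true components become points $z_i(x)=(\alpha_i,t_i)$ with $0\le t_i\le\bar t<1$, where $\bar t$ does not depend on $K$. Fix $\bar t<t'<t''<\beta<1$ and put
$$S_i(\mu,\tau)=\big(\alpha_i+\sqrt{1-t_i}\,\mu,\ t_i+(1-t_i)\tau\big).$$
Choose a closed disc $O'\subset\operatorname{int}O$ and $\delta>0$ such that each $S_i(O')$ contains the box $Q_i=[\alpha_i-\delta,\alpha_i+\delta]\times[t',t'']$. This choice depends only on $\bar t,t',t'',\beta$.

For $f\in\mathcal H_n$, let $f_i\in\mathcal T_n$ be the restriction of $f\circ S_i$ to $\partial O$, and put $\|f\|_x=\sum_i\|f_i'\|_1$. This seminorm bounds the oscillation of $f$ on each $S_i(O)$, and it vanishes only on constants. By interior estimates, the first two derivatives of $f$ are at most $C\|f\|_x$ on a fixed neighborhood of $S_i(O')$.

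*Step 2 (clusters).* Let $n=\lfloor cK\rfloor$. List $M=\lceil C_An\rceil$ equally spaced points on $\partial O$, where $A$ is the constant of Step 5. Add a $K^{-1/10}$-net of $O'$ with $O(K^{1/5})$ points, each repeated $M'=\lceil\sqrt K\rceil$ times.

Lemma B.3 completes this list to $N\le C(n+K^{7/10})$ points. For small $c$ we have $N\le\frac12K\min_{i,x}w_i(x)$. The list does not depend on $x$. Its image under $S_i$ is the $i$-th cluster, on which every $f\in\mathcal H_n$ sums to $Nf(z_i)$. Write $\zeta_l(x)$ for the images of the net points in all clusters.

*Step 3 (rounding).* Let $\pi_x:[1,r]\to\mathbb R^2$ be the path with $\pi_x(i)=z_i$ that runs from $z_i$ vertically to height $t'$, horizontally to $\alpha_{i+1}$, and vertically to $z_{i+1}$. Each leg takes one third of the parameter interval $[i,i+1]$.

Put $m_i=Kw_i(x)-N$. Place the remaining points, indexed by $k=1,\dots,K-rN$, at
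$$\pi_x\Big(1+\sum_{i<r}\min\{1,(k-m_1-\dots-m_i)_+\}\Big).$$
These points are continuous in $x$. Between $m_i-2$ and $m_i$ of them have parameter $i$, and at most $r-1$ have a noninteger parameter. Hence the deficit
$$\ell_x(f)=K\sum_iw_i(x)f(z_i)-\sum_{\text{all }K\text{ points}}f$$
is given on $\mathcal H_n$ by a signed measure on the path, with mass zero and total variation at most $3r$.

*Step 4 (observing the path from the clusters).* Let $S$ be the maximum of $|f_\mu|$ on $\bigcup_iQ_i$. For $\mu$ between $\alpha_i$ and $\alpha_{i+1}$, with $\Lambda=|\alpha_{i+1}-\alpha_i|$, we claim that
$$|f_\mu(\mu,t')|\le Ce^{C\Lambda^2}S.\tag{4}$$
This is trivial if $\Lambda\le\delta$. Otherwise, work on the rectangle between these abscissas with $t'\le\tau\le t''$, where $f_\mu$ solves the heat equation in the time $-\tau$.

Let $u_1$ be the solution that equals $f_\mu$ on the vertical sides and vanishes at $\tau=t''$. Then $|u_1|\le S$. The difference $u_2=f_\mu-u_1$ vanishes on the sides, and $|u_2|\le2S$ within distance $\delta$ of them. Odd reflection and interior estimates bound $|\partial_\mu u_2|$ on the sides by $CS$ for $\tau\le(t'+t'')/2$. Apply (F2) on a short fixed time interval starting at this midpoint. Then $L^2\to L^\infty$ smoothing down to $\tau=t'$ proves (4).

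In general $\Lambda=O(1)$. With a common variance, $\Lambda^2\le CL/C_0$, and we take $C_0$ large. In both cases $C\Lambda e^{C\Lambda^2}\le K^{1/10}$. The net gives $S\le\max_l|f_\mu(\zeta_l)|+CK^{-1/10}\|f\|_x$, and the vertical legs of the path lie in the sets $S_i(O)$. Therefore
$$|\ell_x(f)|\le CK^{1/10}\max_l|f_\mu(\zeta_l)|+C\|f\|_x.\tag{5}$$

*Step 5 (continuous correction).* By (5) and the Hahn–Banach theorem,
$$\ell_x(f)=\sum_lu_lf_\mu(\zeta_l)+\sum_i\int f_i'G_i,\qquad\sum_l|u_l|\le CK^{1/10},\quad\|G_i\|_\infty\le C.\tag{6}$$
After doubling these bounds, $(u,G)$ can be chosen continuously in $x$. To see this, note that the linear map from $G$ to functionals on $\mathcal H_n$ modulo constants is onto and is continuous in $x$. It thus has a continuous right inverse near each $x_0$, which extends a solution at $x_0$ to a neighborhood. The constraints are convex, so a partition of unity joins the local solutions.

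Shift all $M'$ copies of $\zeta_l$ horizontally by $u_l/M'$. This removes the first sum in (6), up to a Taylor remainder of at most $C\|f\|_x\sum_lu_l^2/M'\le C\|f\|_x$.

The new deficit is continuous in $x$ and bounded by $C\|f\|_x$. The same argument writes it as $\sum_i\int f_i'\tilde G_i$, with $\tilde G_i$ continuous in $x$ and $\|\tilde G_i\|_\infty\le A$. The constant $A$ does not depend on $n$, $M$ or $N$. Lemma B.4 removes this deficit by sliding the $M$ points along each ellipse $S_i(\partial O)$.

*Step 6 (conclusion).* In the original coordinates, we have $K$ continuous points with bounded $\mu$ and $0\le\tau\le H$. Their uniform law agrees with the true mixing law on $\mathcal H_n$. Since $1/H\le L$, Lemma B.1 bounds the error by $H^{n/4}$, which gives both rates. At least $m_i-2\ge Kw_i/3$ points sit exactly at the $i$-th true component, so $q\ge p^*/3$. □

### B.5 Cancellation: proof of Proposition 3.6

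Write $\Delta=\sum_jc_j\mathcal N(\mu_j,1-\tau_j)$. All variances are at most $2$, so Cauchy–Schwarz gives, for complex $\lambda$,
$$\Big|\sum_jc_je^{\lambda\mu_j-\lambda^2\tau_j/2}\Big|=\Big|e^{-\lambda^2/2}\int e^{\lambda y}\Delta(y)\,dy\Big|\le\sqrt{2\epsilon}\;e^{R|\lambda|+5|\lambda|^2/2}.\tag{7}$$
Regard $c_j$ as a heat source released at position $\mu_j$ at time $\tau_j$, and let
$$F(z,\tau)=\sum_{\tau_j<\tau}c_j\,\varphi'_{\tau-\tau_j}(z-\mu_j).$$

*Step 1 (few sign changes in time).* Fix $y>R$. Then $-F(y,\cdot)$ is the combination, with coefficients $c_j$, of the densities of the hitting time of $y$ for Brownian motions started at the sources. We claim it has at most $4K$ sign changes.

Round the sources to a space-time lattice and replace Brownian motion by simple random walk absorbed at $y$. At each time, list the unabsorbed masses from left to right, followed by the absorbed masses from newest to oldest. A step of the walk splits entries into adjacent halves and merges adjacent entries. Neither operation adds a sign change. Each source alters one entry and adds at most two.

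So the signed law of the absorption time has at most $4K$ sign changes. This bound passes to the weak limit as the mesh tends to zero.

*Step 2 (smallness to the right of the sources).* For $\lambda=\sqrt{2\zeta}>0$, the Laplace transform of the hitting time and (7) give
$$\Big|\int_{-1}^\infty e^{-\zeta\tau}F(y,\tau)\,d\tau\Big|=e^{-\lambda y}\Big|\sum_jc_je^{\lambda\mu_j-\zeta\tau_j}\Big|\le\sqrt{2\epsilon}\,e^{5\zeta}.$$
Let $P$ be the monic polynomial with a root $e^{-\tau}$ for each sign change $\tau$. Its coefficients have total size at most $(1+e)^{4K}$, and $P(e^{-\tau})F(y,\tau)$ has constant sign. Taking $\zeta=1,\dots,4K+1$ gives
$$\int_{-1}^\infty e^{-\tau}|P(e^{-\tau})F(y,\tau)|\,d\tau\le C^K\sqrt\epsilon.$$
By (F3), $|P(e^{-\tau})|\ge(h/1000)^{4K}$ on $[0,1]$ outside a set of measure $h/80$. Markov's inequality and the hypothesis on $\epsilon$ then give $|F(y,\tau)|\le e^{-K}$ on $[0,1]$ outside a set of measure $h/40$.

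*Step 3 (a good time).* Put $t=K^{-0.9}$ and $g=K^{-1.05}$. Choose $\tau^*$ in the upper half of $I$ with three properties:

(a) $|F(y,\tau^*)|\le e^{-K}$ on a subset of $[R+2,R+3]$ of measure at least $\frac12$.

(b) Both $\tau^*$ and $\tau^\circ:=\tau^*-t$ are at distance at least $g$ from every $\tau_j$.

(c) At most $K^{0.11}$ sources have $\tau^\circ<\tau_j<\tau^*$.

These fail on sets of measure at most $h/20$, $8K^{-0.05}$ and $2K^{-0.01}$ respectively, by Fubini's theorem and Markov's inequality for (a) and (c). So $\tau^*$ exists, and $\tau^\circ\in I$.

Let $z_0=R+\frac52$. On $|z-z_0|\le1$ we have $\operatorname{Re}\big((z-\mu_j)^2\big)\ge0$, so (b) gives $|F(z,\tau^*)|\le K^C$. By (a) and the two-constants theorem,
$$|F(z,\tau^*)|\le e^{-cK},\qquad|z-z_0|\le\tfrac34.\tag{8}$$

Let $U(z)=\sum_{\tau_j\le\tau^\circ}c_j\varphi_{\tau^*-\tau_j}(z-\mu_j)$ collect the older sources. We must show $|\int_{\mathbb R}U|\le K^{-3}$. Its variances are at least $t$, so
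$$|U'(z)|\le K^Ce^{(\operatorname{Im}z)^2/(2t)},\qquad|z-z_0|\le10L.\tag{9}$$
The difference $F(\cdot,\tau^*)-U'$ is a combination of the derivatives $G_1,\dots,G_m$ of distinct Gaussians. Here $m\le K^{0.11}$, and their variances lie in $[g,t-g]$.

*Step 4 (eliminating the recent sources).* Apply (F4) to $G_1,\dots,G_m$. Each $W_j$ is the product of the first $j$ Gaussians and a nonzero polynomial $P_j$ of degree at most $m^2$. So $A_j$ is the $j$-th Gaussian times $P_j/P_{j-1}$, with $P_0=1$.

Call a point of the disc $|z-z_0|\le9L$ *regular* if its distance from every zero of every $P_j$ is at least $\eta=K^{-10}$. Within $\eta/2$ of a regular point, $|A_j'/A_j|\le K^C$. Iterated Cauchy estimates therefore give, for entire $\Phi$ and regular $z$,
$$|\mathcal D_j\Phi(z)|\le K^{Cm}\max_{|z'-z|\le\eta}|\Phi(z')|.\tag{10}$$

Let $Q$ be the monic polynomial whose roots are the zeros of the $P_j$ in $|z-z_0|<10L$. Its degree is at most $m^3$. The poles of $\mathcal D_mU'$ have order at most $m$, so
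$$E:=Q^m\mathcal D_mU'=Q^m\mathcal D_mF(\cdot,\tau^*)$$
is holomorphic in that disc. At regular points, $|Q|^{\pm m}\le\exp(K^{1/2})$.

Choose circles about $z_0$ consisting of regular points, with radii in $[\frac14,\frac12]$ and $[8L,9L]$. By (8)–(10), $|E|\le e^{-cK}$ on the first and $|E|\le\exp(K^{0.91})$ on the second. Hadamard's three-circles theorem gives $|E|\le e^{-cK/\log L}$ on $|z-z_0|\le4L$. At regular points of this disc,
$$|\mathcal D_mU'|\le\exp(-K^{0.9}).\tag{11}$$

*Step 5 (separating the variances).* Each $A_j$ grows faster than $U'$ in the imaginary direction. We use this to undo $\mathcal D_m$ by integrating toward the real axis.

Let $u\in[-L,L]$ be at distance at least $\eta$ from the real parts of all zeros of the $P_j$. Then the segment from $u$ to $u+i$ is regular. Put $\bar v=t-g$. For $0\le y\le y'\le1$,
$$\Big|\frac{A_j(u+iy)}{A_j(u+iy')}\Big|\le\Omega\,e^{(y^2-y'^2)/(2\bar v)},\qquad\Omega:=(1+1/\eta)^{2m^2}.$$

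Let $M_j=\max_{0\le y\le1}e^{-y^2/(2\bar v)}|\mathcal D_jU'(u+iy)|$, with $\mathcal D_0$ the identity. Integrate the identity $(\mathcal D_{j-1}U'/A_j)'=\mathcal D_jU'/A_j$ downward from $u+i$, bounding the initial value by (9) and (10). This gives
$$M_{j-1}\le\Omega\Big(M_j+K^{C(m+1)}e^{1/(2t)-1/(2\bar v)}\Big).$$
We have $\frac1{2\bar v}-\frac1{2t}\ge\frac g{2t^2}=\frac12K^{0.75}$ and $\Omega^m\le\exp(K^{1/2})$. Iterating from (11) yields $|U'(u)|\le M_0\le\exp(-K^{0.7})$.

*Step 6 (conclusion).* The excluded values of $u$ have measure at most $2m^3\eta\le K^{-9}$, and $|U'|\le K$ on $\mathbb R$. Outside $(-L,L)$, both $\sup|U|$ and $\int|U|$ are at most $e^{-cL^2}$. Hence $|U|\le K^{-7}$ on $[-L,L]$, and
$$\Big|\sum_{\tau_j\le\tau^\circ}c_j\Big|=\Big|\int_{\mathbb R}U\Big|\le K^{-3}.\qquad\square$$

### B.6 Lower bounds: proofs of Theorem 3.3 and Proposition 3.5

Fix an input at which the relevant weight is farther than $K^{-3}$ from $\mathbb Z/K$. In case (ii), call this weight $w_1$. Rescale so that $\sigma_i\le1$ in case (i) and $\sigma_i=1$ in case (ii). Let $q=K^{-1}\sum_k\mathcal N(\mu_k,1-\tau_k)$, and suppose $\epsilon=\|p^*-q\|_1\le K^{-8}$.

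Outside $[-R,R]$ the truth has mass $K^{-12.5+o(1)}$ or less. A fitted component with $|\mu_k|>R$, or with variance above $2$, would give $q$ mass at least $K^{-7.25-o(1)}$ there. So there is no such component, and $p^*-q$ has the form required by Proposition 3.6 and (7).

In case (ii), for $s\in[0,1]$ with $s\ge\max_k\tau_k$, define
$$\nu_s=\sum_iw_i\mathcal N(a_i,s),\qquad\nu_s'=\frac1K\sum_k\mathcal N(\mu_k,s-\tau_k).$$
Cauchy's estimate on $|\lambda|=1$ and (7) show that their $l$-th moments differ by at most $C\,l!\,e^R\sqrt\epsilon$. Consequently, for any $C_1$ there is $C_2$ such that
$$\epsilon\le e^{-C_2L\log L}\ \Longrightarrow\ \Big|\int\mu^l\,d(\nu_s-\nu_s')\Big|\le e^{-C_1L\log L}\quad\text{for all }l\le C_1L.\tag{12}$$
Put $P(\mu)=\prod_i(\mu-a_i)$. By compactness, there is $\delta>0$, independent of $x$, such that the $a_i$ are $10\delta$-separated.

**Lemma B.5.** *In case (ii), if $\epsilon\le e^{-CL\log L}$ with $C$ large, then some $\tau_k>L^{-2}$.*

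*Proof.* Suppose not. Take $s=L^{-2}$, $j=\lceil L\rceil$ and $I_i=[a_i-\delta,a_i+\delta]$. Call a quantity *negligible* if it is smaller than every fixed power of $1/K$.

Gaussian moment bounds give $\int P^{2j}d\nu_s\le(C/L)^j$, and (12) gives the same for $\nu_s'$. Since $|P|\ge\delta^r$ outside $\bigcup_iI_i$, both laws have negligible mass there. So does each of the $K$ components of $\nu_s'$.

A Gaussian is unimodal. If it gives mass at least $\gamma$ to two of the $I_i$, it gives at least $\gamma$ to a gap between them. Each component is therefore concentrated on a single $I_i$, and $\nu_s'(I_1)$ is within a negligible distance of $\mathbb Z/K$.

Let $Q$ be $P^{2j}$ times the principal part of $P^{-2j}$ at $a_1$. This is a polynomial of degree below $2jr$ with coefficients at most $C^j$. Cauchy's formula on the circles of radii $\delta/2$ and $2\delta$ about $a_1$ gives
$$|Q-\mathbf 1_{I_1}|\le C^jP^{2j}\quad\text{on }\mathbb R.$$
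Together with (12), this shows that $\nu_s(I_1)-\nu_s'(I_1)$ is negligible. So is $\nu_s(I_1)-w_1$. This contradicts the choice of input. □

*Proof of Theorem 3.3.* In case (i), let $I$ be the interval of values of $\tau$ corresponding to the variance gap. For every $\tau^\circ\in I$, the sum in Proposition 3.6 equals $W$ minus a multiple of $1/K$. Its absolute value therefore exceeds $K^{-3}$, so $\epsilon>(|I|/2)^{CK}$.

In case (ii), suppose $\epsilon\le(L^{-2}/2)^{CK}$ and take $I=[0,L^{-2}]$. For $\tau^\circ\in I$, the sum equals $K^{-1}\#\{k:\tau_k>\tau^\circ\}$. By Lemma B.5 this is at least $1/K$, contradicting Proposition 3.6. □

*Proof of Proposition 3.5.* Suppose all $\tau_k$ equal $s$ and $\epsilon\le e^{-CL\log L}$ with $C$ large. By Lemma B.5, $s>L^{-2}$. For $j\ge1$ and $u=\sqrt{js}$,
$$\|P\|_{L^{2j}(\nu_s)}\asymp u(1+u)^{r-1}.\tag{13}$$
The upper bound follows from $|P(a_i+y)|\le C(|y|+|y|^r)$. For the lower bound, $|P(a_i+y)|\ge cu(1+u)^{r-1}$ on at least half of $[u,2u]$, and that set has $\mathcal N(0,s)$-probability at least $e^{-Cj}$.

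Take $j=\lceil L\rceil$ and a fixed integer $A$. By (12) and (13), once $C$ is large in terms of $A$,
$$\|P\|_{L^{2Aj}(\nu_s')}\ge c\sqrt A\,\|P\|_{L^{2j}(\nu_s')}>0,$$
with $c$ independent of $A$. But $\nu_s'$ is the uniform law on a list of $K$ points, so the ratio of these norms is at most $K^{1/(2j)}\le\sqrt e$. This is a contradiction for large $A$. □
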